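# Intrinsic Dimensionality and Neighbourhood Manipulation: a Short Proof under the Exact Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barbe's four perturbation theorems state that, in a large database of high local intrinsic dimensionality, a small relative displacement changes an expected neighbour rank from 1 to $k$ or from $k$ to 1. We derive all four together, with the original bounds, from one inclusion between balls. One correction is unavoidable: if the original continuity hypothesis is read literally, each theorem has a counterexample. We assume instead a uniformity that the original proofs use tacitly. No valid case is lost. Under the original hypothesis, this uniformity is equivalent to the four conclusions, and it holds at almost every data point.

**Keywords:** Adversarial learning, Nearest neighbours, Intrinsic dimensionality

## 1 Introduction

Many retrieval and classification systems decide by looking at the nearest neighbours of an object. An adversary who can reorder these neighbours by a slight displacement can therefore influence the decision. Amsaleg et al. [2] related the size of this displacement to the local intrinsic dimensionality (LID) of the data. Barbe [1, Theorems 3–6] sharpened their bound and extended it to four manipulations.

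The proofs in [1] fix two probabilities and solve for the corresponding radii. This takes four geometric lemmas, an integral representation of distance distributions, and four limit computations. Here we fix the radii and compare the probabilities. Small nearby balls of equal radius have almost equal mass, and all four theorems follow from this fact.

We do not prove the theorems under the literal hypothesis of [1], because they are false under it. We prove them at every reference point where, taken together, they are true. This includes every point where the LID is jointly continuous in the centre and the radius.

Section 2 gives the definitions and reviews earlier work. Section 3 contains the whole proof, followed by a statement of its scope. Section 4 gives the counterexample, and Section 5 concludes. Appendix A justifies the choice of hypothesis and is not used in the main proof.

## 2 Background

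### 2.1 Ranks by expectation

The data follow a Borel probability measure $\mu$ on $\mathbb R^d$. We write $B(c,r)$ for the closed ball, $B^\circ(c,r)$ for the open ball, and
$$F_c(r)=\mu(B(c,r))$$
for the distribution function of the distance from $c$. In a database of size $n$, the expected rank of $z$ as a neighbour of $c$ is $nF_c(|z-c|)$. As in [1], $n$ is a real parameter.

### 2.2 Local intrinsic dimensionality

Following Houle [5], set
$$\mathrm{ID}_c(r)=\frac{rF_c'(r)}{F_c(r)},\qquad \mathrm{ID}_c(0)=\lim_{r\to0^+}\mathrm{ID}_c(r).$$
On an interval where $F_c$ is positive and differentiable, the mean value theorem for $u\mapsto\ln F_c(e^u)$ gives
$$\frac{F_c(tv)}{F_c(v)}=t^{\,\mathrm{ID}_c(\xi)}\quad\text{for some $\xi$ between $v$ and $tv$.}\tag{1}$$

Fix a reference point $x$ and an exponent $0<m<\infty$. The hypothesis of [1] is the following.

> **(C)** For each $c$ near $x$, the function $F_c$ is positive and differentiable on some interval $(0,r_c)$, and $\mathrm{ID}_c(0)$ exists. As $c\to x$, $F_c$ converges in distribution to $F_x$, and $\mathrm{ID}_c(0)\to\mathrm{ID}_x(0)=m$.

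Ours is the following.

> **(U)** For all $t,K>0$, the ratio $F_c(tv)/F_c(v)$ is defined for small $v$ and tends to $t^m$ as $v\to0^+$, uniformly over $|c-x|\le Kv$.

By (1), condition (U) holds if the LID is jointly continuous, that is, if $\mathrm{ID}_c(r)$ is defined near $(x,0^+)$ and tends to $m$ as $(c,r)\to(x,0^+)$. It also holds, with $m=d$, if $\mu$ has a density that is continuous and positive at $x$. Condition (U) itself requires no differentiability.

### 2.3 Previous results

The proofs in [1] apply a limit theorem for one fixed distance distribution to centres that move with $n$; see equations (42), (55), (65) and (79) there. Condition (U) expresses the uniformity needed for this step. Equations (39) and (76) of [1] also replace a diagonal limit by an iterated one, in order to compare different centres. Lemma 1 below proves that comparison.

This line of work was continued in [3]. Furon [4] gave an alternative treatment by order statistics and Laplace's method. He showed that for ranks in a random sample the required perturbation has a nondegenerate limit law, so that success is not certain. His calculation is for a fixed centre, and the case of a moving centre is referred back to continuity of the LID. The obstruction in Section 4 is a different one, since it already affects expected ranks.

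Our tools come from geometric measure theory. Condition (U) is a localised variant of the asymptotically optimal doubling of Kenig and Toro [6]. Comparing two centres by enlarging their balls is a known device in that theory; see [6] and the proof of [7, Theorem 3.3]. Appendix A uses Preiss's tangent measures [8] and adapts his idea of recentring them at typical points.

## 3 Theoretical results

Let $z$ be a target point and put $v=|x-z|$. The reference point $x$ is moved to a point $y$ with $|y-x|=\delta v$. Each manipulation compares an initial ball $B_0$ with a final ball $B_1$, whose radius is $w=|y-z|$.

| Manipulation | Statement in [1] | $B_0$ | $B_1$ | Change of rank |
|---|---|---|---|---|
| Removal | Theorem 3 | $B(x,v)$ | $B(y,w)$ | from $1$ to above $k$ |
| Evasion | Theorem 4 | $B(z,v)$ | $B(z,w)$ | from $1$ to above $k$ |
| Invasion | Theorem 5 | $B(z,v)$ | $B(z,w)$ | from $k$ to below $1$ |
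| Capture | Theorem 6 | $B(x,v)$ | $B(y,w)$ | from $k$ to below $1$ |

### 3.1 Preliminary lemma

**Lemma 1.** *Assume (U). For all $t,K>0$, uniformly over $|c-x|\le Kv$,*
$$F_c(tv)=(t^m+o(1))\,F_x(v)\qquad(v\to0^+).$$

*Proof.* For fixed $L>K$,
$$B(x,(L-K)v)\subseteq B(c,Lv)\subseteq B(x,(L+K)v).$$
Take masses and apply (U) to each of the three balls. This gives
$$(1-K/L)^m-o(1)\le \frac{F_c(v)}{F_x(v)}\le(1+K/L)^m+o(1).$$
Since $L$ is arbitrary, $F_c(v)/F_x(v)\to1$ uniformly. Multiply by $F_c(tv)/F_c(v)\to t^m$. ∎

### 3.2 Main theorem

**Theorem 1.** *Assume (U), and let $k>1$ and $\varepsilon>0$. There is $n_0>k$ such that the following hold for all $n\ge n_0$, all $y,z,\delta$ as above, and either choice of the pair $(B_0,B_1)$.*

*(a) (Removal and evasion.) If $\mu(B_0)=1/n$ and $(y-x)\cdot(z-x)\le0$, then*
$$\delta>\sqrt{k^{2/m}-1}+\varepsilon\ \Longrightarrow\ \mu(B_1)>k/n.$$

*(b) (Invasion and capture.) If $\mu(B_0)=k/n$ and $y$ lies on the segment $[x,z]$, then*
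$$\delta>1-k^{-1/m}+\varepsilon\ \Longrightarrow\ \mu(B_1)<1/n.$$

*Proof.* Shrinking a ball towards $x$ by a homothety shows:

$(*)$ a ball of radius at least $r$ that contains $x$ contains a ball $B(c,r)$ with $|c-x|\le r$.

Condition (U) excludes an atom at $x$, so $v>0$. Fix a small $\eta>0$. If $v\ge\eta$, then $(*)$ and Lemma 1 give $k/n\ge\mu(B_0)\ge F_x(\eta)/2>0$, which fails for large $n$. Thus $v\to0$ as $n\to\infty$, uniformly in $z$. By Lemma 1,
$$F_x(v)=(1+o(1))\,\mu(B_0).$$

(a) Define $s>0$ by $s^2=1+(\sqrt{k^{2/m}-1}+\varepsilon)^2$, so that $s^m>k$. The angle condition gives $w^2\ge|x-z|^2+|x-y|^2=(1+\delta^2)v^2$. Hence $B_1$ contains $x$ and has radius at least $sv$. By $(*)$ and Lemma 1, for large $n$,
$$\mu(B_1)\ge(s^m+o(1))/n>k/n.$$

(b) Put $s=k^{-1/m}-\varepsilon$. Then $0\le1-\delta<s$ and $s^m<1/k$. The ball $B_1$ has radius $(1-\delta)v<sv$, and its centre is within $v$ of $x$. By Lemma 1, for large $n$,
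$$\mu(B_1)\le(s^m+o(1))\,k/n<1/n.$$

All error terms are uniform in $y$, $z$ and $\delta$. ∎

*Remark 1.* The two bounds are those of [1], and apart from the arbitrary $\varepsilon$ they tend to $0$ as $m\to\infty$. In [1], $\delta$ is fixed before $n_0$ is chosen. Here one $n_0$ serves for every $\delta$.

*Remark 2.* For ranks $k_1<k_2$ in place of $1$ and $k$, apply the theorem with $k_2/k_1$ in place of $k$ and $n/k_1$ in place of $n$.

### 3.3 The scope of the hypothesis

The next result shows that Theorem 1 covers every reference point at which the original result is valid.

**Theorem 2.**

1. *If (C) holds at $x$, then $m=d$.*
2. *Suppose (C) holds at $x$. The conclusions of [1, Theorems 3–6] hold at $x$, for all $k,\delta,\varepsilon$ and all admissible points, if and only if (U) holds at $x$. The capture statement alone implies (U).*
3. *The points at which (C) holds and (U) fails form a $\mu$-null set.*

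*Proof.* See Appendix A. ∎

*Remark 3.* By part 3, the four theorems are true with their literal hypothesis at $\mu$-almost every reference point.

## 4 A counterexample under the original hypothesis

**Theorem 3.** *For every $d\ge2$, there is a probability density on $\mathbb R^d$ that satisfies (C) at $x=0$ and for which each of [1, Theorems 3–6] fails.*

*Proof.* Let $g$ be a continuous, strictly positive probability density on the unit sphere. Let $\sigma_g$ be the measure on $\mathbb R^d$ with density $p\mapsto d\cdot g(p/|p|)$. Then
$$\sigma_g(B(0,r))=r^d,\qquad \sigma_g(vA)=v^d\sigma_g(A).\tag{2}$$
Let $\mu$ be the restriction of $\sigma_g$ to the unit ball.

We first check (C). We have $F_0(r)=r^d$ for $r\le1$. If $0<|c|<1$, the density is continuous and positive near $c$. So $F_c$ is continuously differentiable for small $r$, with $F_c(r)\sim\kappa_cr^d$ and $F_c'(r)\sim d\kappa_cr^{d-1}$ for some $\kappa_c>0$. Thus $\mathrm{ID}_c(0)=d$ whenever $|c|<1$. Convergence in distribution follows from $F_0(r-|c|)\le F_c(r)\le F_0(r+|c|)$.

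Now let $g$ concentrate at a unit vector $e$. Then $\sigma_g$ converges weakly to the measure $\sigma$ on the ray $\{re:r\ge0\}$ that gives mass $b^d-a^d$ to the piece $a\le r\le b$. A sphere meets this ray in at most two points, so $\sigma_g(B)\to\sigma(B)$ for every ball $B$.

Take $z=e$. The table lists the pieces of the ray inside $B_0$ and $B_1$.

| Manipulation | $y$ | $\delta$ | in $B_0$ | in $B_1$ | $\sigma(B_1)/\sigma(B_0)$ |
|---|---|---|---|---|---|
| Removal | $-2e$ | $2$ | $[0,1]$ | $[0,1]$ | $1$ |
| Evasion | $-2e$ | $2$ | $[0,2]$ | $[0,4]$ | $2^d$ |
| Invasion | $e/2$ | $1/2$ | $[0,2]$ | $[1/2,3/2]$ | $(3^d-1)/4^d$ |
| Capture | $e/2$ | $1/2$ | $[0,1]$ | $[0,1]$ | $1$ |

For the first two rows, choose $2^d<k<5^{d/2}$. Then $\delta>\sqrt{k^{2/d}-1}$, yet both ratios are below $k$.

For the last two rows, choose $4^d/(3^d-1)<k<2^d$, which is possible because $3^d-1>2^d$. Then $\delta>1-k^{-1/d}$, yet both ratios are above $1/k$.

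All these inequalities are strict. We can therefore fix $\varepsilon>0$ for which $\delta$ exceeds each bound plus $\varepsilon$, and one $g$ for which the four ratio inequalities hold with $\sigma_g$ in place of $\sigma$.

Finally, scale each configuration about $0$ so that $\sigma_g(B_0)$ equals $1/n$ or $k/n$, as required. By (2), the ratios do not change. For large $n$, all the balls lie in the unit ball, where $\mu=\sigma_g$. Each conclusion thus fails for every large $n$. ∎

*Remark 4.* The removal and capture rows are also counterexamples for $k=2$, however large $d$ is. Under (C) alone, a high LID does not guarantee that these small displacements succeed.

## 5 Conclusion

The four neighbourhood manipulations follow from one estimate: near $x$, the mass of a small ball is asymptotically determined by its radius. The estimate comes from placing the ball, suitably enlarged, between two balls centred at $x$. The uniformity it requires cannot be dropped, and under the original hypothesis it is equivalent to the result.

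The original hypothesis also forces the LID to equal the dimension of the space in which points move. Perturbations that leave a lower-dimensional data set therefore need a different formulation, which is a natural subject for further work.

## A Remaining proofs

This appendix proves Theorem 2. Let $\lambda$ be Lebesgue measure, normalised so that $\lambda(B(c,r))=r^d$. We use four standard facts about Radon measures $\alpha,\beta$ on $\mathbb R^d$ [9, Chapters 1 and 2]. Weak convergence is tested on compactly supported continuous functions.

- **(F1)** For $\beta$-almost every $c$, the ratio $\alpha(B(c,r))/\beta(B(c,r))$ has a finite limit as $r\to0^+$.
- **(F2)** If the lower limit of this ratio is at most $1$ at every point of a Borel set $A$, then $\alpha(A)\le\beta(A)$.
- **(F3)** If $E$ is Borel, then $\beta$-almost every $c\in E$ is a density point of $E$, meaning that $\beta(B(c,r)\setminus E)=o(\beta(B(c,r)))$.
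- **(F4)** A sequence of measures that is bounded on each compact set has a weakly convergent subsequence. If $\alpha_j\to\alpha$ weakly, then $\alpha(G)\le\liminf\alpha_j(G)$ for open $G$, and $\alpha(H)\ge\limsup\alpha_j(H)$ for compact $H$.

### Theorem 2, part 1

*Proof.* For $c$ near $x$, l'Hôpital's rule gives $\ln F_c(r)/\ln r\to\mathrm{ID}_c(0)$ as $r\to0^+$.

By (F1), $F_c(r)/r^d$ stays bounded for $\lambda$-almost every $c$, and at such points $\mathrm{ID}_c(0)\ge d$. Likewise, $r^d/F_c(r)$ stays bounded for $\mu$-almost every $c$, and at such points $\mathrm{ID}_c(0)\le d$.

Every neighbourhood of $x$ has positive measure for both $\lambda$ and $\mu$, so it contains points of both kinds. Since $\mathrm{ID}_c(0)\to m$, we get $m=d$. ∎

Together with (1), this shows that (C) implies
$$F_x(tv)/F_x(v)\to t^d\qquad(v\to0^+),\quad\text{for all }t>0.\tag{3}$$

### A criterion for (U)

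Put $\nu_v(A)=\mu(x+vA)/F_x(v)$. A *tangent measure* at $x$ will mean a weak limit of $\nu_{v_j}$ with $v_j\to0^+$.

**Lemma 2.** *Assume (3). Suppose that every tangent measure $\nu$ at $x$ satisfies*
$$\nu(B^\circ(a,t))\le t^d\qquad\text{for all }a\in\operatorname{supp}\nu\setminus\{0\}\text{ and }t>0.\tag{4}$$
*Then (U) holds at $x$ with $m=d$.*

*Proof.* By (3), $\nu_v(B(0,R))\to R^d$ for every $R>0$. By (F4), every sequence $v_j\to0^+$ has a subsequence along which $\nu_{v_j}$ converges, and the limit $\nu$ satisfies $\nu(B(0,R))=R^d$ for all $R$. In particular, $\nu(\{0\})=0$.

Decreasing the radius to $t$ extends (4) to closed balls, so (F2) gives $\nu\le\lambda$. The two measures have the same finite mass on each $B(0,R)$. Hence $\nu=\lambda$, and so $\nu_v\to\lambda$ as $v\to0^+$.

Suppose $v_j\to0^+$ and $a_j\to a$. For $0<\theta<t$ and large $j$, the ball $B(a_j,t)$ lies between $B^\circ(a,t-\theta)$ and $B(a,t+\theta)$. By (F4), $\nu_{v_j}(B(a_j,t))\to t^d$. By compactness of $\{|a|\le K\}$,
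$$\frac{F_{x+va}(tv)}{F_x(v)}=\nu_v(B(a,t))\to t^d$$
uniformly over $|a|\le K$. Dividing by the case $t=1$ gives (U). ∎

### Theorem 2, part 2

*Proof.* Theorem 1 shows that (U) is sufficient. Conversely, assume the capture statement. Given $a\ne0$ and $t>0$, put $R=|a|+t$ and $\delta=|a|/R$. Take any $k$ with $1<k<(R/t)^d$. Then $\delta>1-k^{-1/d}+\varepsilon$ for some $\varepsilon>0$.

Near $0$, the function $F_x$ is continuous and strictly increasing, and it tends to $0$. So $n=k/F_x(Rv)$ is a bijection between small $v$ and large $n$. Choose
$$z_n=x+Rv\,\frac{a}{|a|},\qquad y_n=x+va.$$
These points are admissible for capture with this $\delta$, and $|y_n-z_n|=tv$. For small $v$, we therefore have
$$F_{x+va}(tv)<\frac1n=\frac{F_x(Rv)}{k}.$$
Divide by $F_x(v)$. By (3) and (F4), every tangent measure satisfies $\nu(B^\circ(a,t))\le R^d/k$. Letting $k$ increase to $(R/t)^d$ gives (4), and Lemma 2 applies. ∎

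### Theorem 2, part 3

*Proof.* For $c\in\operatorname{supp}\mu$, rational $t>0$ and integers $j\ge1$, put
$$h_{t,j}(c)=\sup_{0<v<1/j}\left|\frac{F_c(tv)}{F_c(v)}-t^d\right|.$$
By right continuity of $F_c$, the supremum can be taken over rational $v$, so $h_{t,j}$ is Borel. Let $A$ be the Borel set on which $h_{t,j}\to0$ for every rational $t$. By (3), it contains every point at which (C) holds.

By Egorov's theorem, $A$ is covered, up to a $\mu$-null set, by countably many Borel sets $E\subseteq A$ on which each of these convergences is uniform. Monotonicity in $t$ then gives $F_c(tv)/F_c(v)\to t^d$ uniformly on $E$, for every real $t>0$. By (F3), it suffices to prove (U) at each $\mu$-density point $x\in E$.

Fix such an $x$; it satisfies (3). The proof of Lemma 1 uses (U) only at the two centres $x$ and $c$. Its conclusion therefore holds, with $m=d$, for centres $c\in E$.

Let $\nu=\lim\nu_{v_j}$ be a tangent measure at $x$, let $a\in\operatorname{supp}\nu$, and let $\theta>0$. By (F4),
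$$\liminf_j\frac{\mu(B^\circ(x+v_ja,\theta v_j))}{F_x(v_j)}>0.$$
By the density property and (3), the part of this ball outside $E$ has mass $o(F_x(v_j))$. So for large $j$ the ball contains a point $c_j\in E$, and $|c_j-x|\le(|a|+\theta)v_j$. Consequently,
$$\nu(B^\circ(a,t))\le\liminf_j\frac{F_{c_j}((t+\theta)v_j)}{F_x(v_j)}=(t+\theta)^d.$$
Letting $\theta\to0$ gives (4), and Lemma 2 gives (U). ∎
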